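# A Median for Subspaces, and Spectral Approximation Within a Tensor Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C\in\mathbb{R}^{m\times n}$ be a matrix whose columns are tensors of order $d$. We study spectral approximation of $C$ within a subspace that we may choose, but that must have Tucker, tensor train or hierarchical Tucker format with ranks $k$. Methods based on the SVD control only the Frobenius error, and their spectral error can exceed the optimum by a factor of order $\sqrt n$.

We prove that every probability distribution on such subspaces has a *median*. This is a single subspace of the same format, with ranks below $4k$, whose error on every matrix and in every unitarily invariant norm is at most twice the median error of the random subspace. The general trade-off between rank and error is sharp, and does not depend on $d$, the tree or the dimensions.

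We also give deterministic polynomial time algorithms that come within $1+\epsilon$ of the best spectral error at ranks $k$. They use ranks $O(k/\epsilon)$ in the Tucker and train formats, and $O(k/\epsilon^2)$ on every tree. We leave open whether $O(k/\epsilon)$ can be reached efficiently on every tree.

## 1 Introduction

When a subspace $\mathcal B$ is prescribed, the best rank-$k$ spectral approximation of $C\in\mathbb R^{m\times n}$ with columns in $\mathcal B$ has error $\max\{\sigma_{k+1}(C),\|C_{\mathcal N}\|\}$, where $C_{\mathcal N}$ is the part of $C$ orthogonal to $\mathcal B$. This is shown by Drineas, Kundu, Magdon-Ismail and Nambirajan [6], following Sou and Rantzer [18]; a fast algorithm appears in [13]. Imposing both restrictions thus costs only the larger of their separate costs. It is natural to ask whether errors can still be kept from adding up when one subspace is chosen inside another many times over. This is what happens in tensor formats.

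Let $\mathbb R^m=\mathbb R^{m_1}\otimes\cdots\otimes\mathbb R^{m_d}$. Fix a rooted tree with leaves $\{1\},\dots,\{d\}$, in which every inner node is the disjoint union of its two or more children. The root is $o=\{1,\dots,d\}$, and $\mathcal H_t=\bigotimes_{i\in t}\mathbb R^{m_i}$. A *tree subspace* is a subspace $\mathcal S=\mathcal S_o$, together with subspaces $\mathcal S_t\subseteq\mathcal H_t$ such that
$$\mathcal S_t\subseteq\bigotimes_{s\text{ child of }t}\mathcal S_s\qquad\text{at every inner node }t .$$
Its *ranks* are the numbers $\dim\mathcal S_t$. A star gives the Tucker format, and a binary tree gives the hierarchical Tucker format. The tree with inner nodes $\{1,\dots,j\}$, and no rank bound at the leaves $2,\dots,d$, gives the tensor train format. For $d=1$ we have an ordinary subspace.

On a binary tree with ranks $k$, a basis is stored in $O(dk^3+k\sum_i m_i)$ numbers instead of $mk$. Such subspaces are therefore used to hold the eigenvectors of very large matrices [5]. Given positive integers $k_t$, our problem is
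$$\mathrm{OPT}=\min\big\{\|C-Z\| \;:\; \text{the columns of } Z \text{ lie in a tree subspace with ranks at most } k_t\big\}.\tag{1}$$

Earlier guarantees for these formats concern the Frobenius norm. Successive SVD truncations are within $O(\sqrt d)$ of optimal [4, 11, 17]. This is tight for the standard Tucker algorithms [7], and improving on it is posed as a problem in [1, Section 6.1]. A ratio of $1+\epsilon$ is obtained in [14] with ranks that grow with $d$.

Even an optimal Frobenius subspace may be poor for (1). Take $d=2$, bound only the rank of the first mode, and let $C$ have columns $\sqrt{p/2}\,e_0\otimes e_0$ and $e_i\otimes e_j$ for $1\le i\le r$, $1\le j\le p$. Keeping $e_0$ in the first mode gives spectral error $1$. The best Frobenius choice of dimension $r$ keeps $e_1,\dots,e_r$ and has spectral error $\sqrt{p/2}$. We know of no earlier guarantee for (1) in which the ratio and the ranks are independent of $d$ and $n$. We prove the following.

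**Theorem 1.** *Let $\alpha,\epsilon,\delta\in(0,1)$, and let $\rho(k)=\lceil k/\alpha\rceil-1$ be the largest integer below $k/\alpha$. One can deterministically compute $Z$ of rank at most $k_o$, with columns in a tree subspace $\mathcal S$, such that*
$$\|C-Z\|\le(1+\epsilon)\,\gamma\,\mathrm{OPT}+\delta\|C\|,$$
*where*

*(a) on every tree, $\gamma=1/(1-\alpha)$ and $\dim\mathcal S_t\le\rho(\rho(k_t))$;*

*(b) in the train and Tucker formats, $\gamma=1/\sqrt{1-\alpha}$ and $\dim \mathcal S_t\le\rho(k_t)$.*

*The running time is polynomial in $m,n,d,1/\alpha,1/(1-\alpha),1/\epsilon$ and $\log(1/\delta)$. If the tree is binary and $C$ is given in tree format, $m$ may be replaced by the size of that representation.*

For trains, the proof applies the result of [6, 18] once per mode. For general trees it rests on a structural fact, the existence of medians (Theorem 3), which is the main result of this paper.

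### 1.1 Notation

Upper-case letters are matrices, and subspaces are written in calligraphic letters. The orthogonal projectors onto $\mathcal S$ and $\mathcal Q$ are $P$ and $Q$. The tree has $\tau\le2d-1$ nodes, listed in a fixed order in which children precede parents. A matrix acting on $\mathcal H_t$ also acts on $\mathbb R^m=\mathcal H_t\otimes\mathcal H_{o\setminus t}$, as the identity on the second factor. Eigenvalues and singular values are listed in decreasing order and padded with zeros. As in [6], arithmetic and SVDs are exact.

### 1.2 Matrix Background

1. The spectral and Euclidean norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. A unitarily invariant norm $|||\cdot|||$ is a symmetric gauge function of the leading singular values, and so applies to matrices of any size. It satisfies $|||XC|||\le\|X\|\,|||C|||$.

2. The rank-$k$ SVD truncation $(C)_k$ is a best rank-$k$ approximation of $C$ in each of these norms.

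3. The unfolding $Y_{(t)}$ of $Y\in\mathbb R^{m\times n}$ has its rows indexed by the modes in $t$, and its columns by the other modes and the column index of $Y$.

4. A tree subspace satisfies $\mathcal S\subseteq\mathcal S_t\otimes\mathcal H_{o\setminus t}$ for every $t$. Viewed as tuples of projectors, the tree subspaces with given rank bounds form a compact set.

5. On a binary tree, $C$ is in *tree format* if $C=B_o\Gamma$, where $B_t=(B_s\otimes B_{s'})T_t$ at a node with children $s,s'$. Only $\Gamma$, the $T_t$ and the leaf matrices are stored. Orthonormal bases, inner products and Gram matrices of unfoldings can be computed within this format in polynomial time [11].

6. For $M=\sum_i\mu_iu_iu_i^T\succeq0$, written in an orthonormal eigenbasis, and $a\ge0$, define
$$\mathrm{clip}(M,a)=\sum_{\mu_i>a}\frac a{\mu_i}u_iu_i^T+\sum_{\mu_i\le a}u_iu_i^T .$$
If $D=\mathrm{clip}(M,a)$, then $0\preceq D\preceq I$, the rank of $I-D$ is the number of $\mu_i$ above $a$, and $MD$ has eigenvalues $\min\{\mu_i,a\}$.

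7. Let $C_{\mathcal B}$ be the projection of $C$ onto $\mathcal B$, and let $C_{\mathcal N}=C-C_{\mathcal B}$. We use the result of [6, 18] in the following form.

**Lemma 2** ([6, 18]). *Let $\beta>\max\{\sigma_{k+1}(C),\|C_{\mathcal N}\|\}$ and $\Delta=\beta^2I-C_{\mathcal N}^TC_{\mathcal N}$. Then $Z=(C_{\mathcal B}\Delta^{-1/2})_k\,\Delta^{1/2}$ has rank at most $k$, has columns in $\mathcal B$, and satisfies $\|C-Z\|\le\beta$.*

## 2 Main Result

Let $\mathcal Q$ be a random tree subspace. It may approximate each of many matrices well on a different part of the probability space, while no single outcome is good for all of them. We show that it can be replaced by one tree subspace that is

- larger by only a constant factor at every node, and
- nearly as good on each matrix as the outcomes that suit that matrix.

**Theorem 3.** *Let $\alpha\in(0,1)$, and let $\mathcal Q$ be a random tree subspace with $\mathbb E\dim\mathcal Q_t\le k_t$, where $k_t>0$. There is a tree subspace $\mathcal S$ with $\dim\mathcal S_t<k_t/\alpha$ for all $t$ such that, for every event $\Omega$ of probability $q>\alpha$,*
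$$(q-\alpha)(I-P)\preceq\mathbb E\big[1_\Omega(I-Q)\big],\tag{2}$$
*and, for every matrix $C$ with $m$ rows and every unitarily invariant norm,*
$$(q-\alpha)\,|||(I-P)C|||\le\mathbb E\big[1_\Omega\,|||(I-Q)C|||\big].\tag{3}$$
*For each rational $\alpha$ and each $q>\alpha$, the factor $q-\alpha$ cannot be replaced in either inequality by a larger number independent of $d$.*

The subspace $\mathcal S$ is fixed before the event, the matrix and the norm. We may therefore take $\alpha=1/4$ and let $\Omega$ be the event that the error on $C$ is at most its median. By (3), the error of $\mathcal S$ is at most twice that median. In the spectral and Frobenius norms, (2) improves the factor to $\sqrt2$.

For example, any number of $k$-dimensional subspaces returned by a randomized method can be merged, without access to $C$, into one subspace of dimension below $4k$. The result is accurate whenever half of the runs were.

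The theorem also shows that worst-case approximation of a set of tensors is no harder than average-case approximation, up to constants.

**Corollary 4.** *Let $K\subseteq\mathbb R^m$ be any set. Suppose that for every finitely supported probability measure on $K$, some tree subspace with ranks at most $k_t$ is within distance $\beta$ of a set of measure at least $q>\alpha$. Then one tree subspace with ranks below $k_t/\alpha$ is within distance $\beta\sqrt{q/(q-\alpha)}$ of every point of $K$.*

*If instead every such measure admits a tree subspace with ranks at most $k_t$ and mean squared distance at most $\beta^2$, the conclusion holds with distance $\beta/\sqrt{1-\alpha}$.*

The usual argument, which repeatedly covers half of the remaining points and adds up the subspaces, would multiply the ranks by $\log|K|$.

One case of Theorem 3 is elementary. For $d=1$ and $q=1$, it suffices to keep the eigenvectors of $\mathbb EQ$ with eigenvalue above $\alpha$; relaxations of this kind are standard for widths of point sets [20]. That rule fails on tensor products. Let $u,v$ be unit vectors at $45^\circ$, and let $\mathcal Q$ be spanned by $v^{\otimes d}$ with a small probability $p$ and by $u^{\otimes d}$ otherwise. At each leaf the rule keeps one vector $w\ne\pm u$. The distance from $u^{\otimes d}$ to the span of $w^{\otimes d}$ tends to $1$ as $d$ grows, although its mean squared distance to $\mathcal Q$ is at most $p$.

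Geometric medians of projectors [15] address a related question: they stay near one projector around which a majority of the outcomes cluster. Theorem 3 assumes no clustering. To our knowledge, the case $q<1$ is new even for $d=1$. The proofs are in Section 3.

### 2.1 Construction Of The Median Subspace

Like Lemma 2, the construction changes the metric. At each node we choose a quadratic form $D$ in which the random subspace is evenly spread. This is the idea behind Tyler's scatter estimator [19] and Forster's isotropic position [8], which was applied to robust subspace recovery in [12]. We impose in addition the cap $D\preceq I$. The cap forces $I-D$ to have low rank, and it allows the forms at different nodes to be chained without loss.

#### 2.1.1 Removing The Nesting Restriction

A *filter* at $t$ is a symmetric matrix $D_t$ on $\mathcal H_t$ with $0\preceq D_t\preceq I$. It splits a vector $x$ into a discarded part $\sqrt{D_t}\,x$ and a retained part $F_tx$, where $F_t=\sqrt{I-D_t}$.

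Given a filter at every node, we apply them in order. Let $G_t$ be the product of the $F_s$ over the nodes $s$ preceding $t$, with later factors on the left, and let $G$ be the product over all nodes. Put $N_t=\sqrt{D_t}\,G_t$, and let $N$ be the $\tau m\times m$ matrix obtained by stacking the $N_t$. Finally, define on $\mathcal H_t$
$$L_t=\bigotimes_{s\text{ child of }t}R_s\quad(L_t=I\text{ at a leaf}),\qquad R_t=F_tL_t .$$

**Lemma 5.** *For any filters:*

*(i) The spaces $\mathcal S_t=\mathrm{range}(R_t^T)$ form a tree subspace with $\dim\mathcal S_t\le\mathrm{rank}(I-D_t)$.*

*(ii) $\|N\|\le1$, and $|||(I-P)C|||\le|||NC|||$ for every $C$ and every unitarily invariant norm.*

*(iii) If $z$ lies in a tree subspace $\mathcal Q$, then $G_tz\in(L_t\mathcal Q_t)\otimes\mathcal H_{o\setminus t}$ and $\|G_tz\|\le\|z\|$.*

*Proof.* At an inner node, the range of $R_t^T=L_t^TF_t$ lies in $\mathrm{range}(L_t^T)=\bigotimes_s\mathcal S_s$. At every node its dimension is at most $\mathrm{rank}(F_t)$. This is (i).

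The nodes preceding $t$ are its descendants and some nodes disjoint from $t$. Matrices at disjoint nodes commute. Hence $G_t$ is the tensor product of $L_t$ with a contraction on $\mathcal H_{o\setminus t}$, and $G=R_o$. Since $L_t$ is a contraction and $z\in\mathcal Q_t\otimes\mathcal H_{o\setminus t}$, this gives (iii).

Summing the identities $N_t^TN_t=G_t^TG_t-(F_tG_t)^T(F_tG_t)$ gives $N^TN=I-G^TG$, so $\|N\|\le1$. Since $(I-P)G^T=0$, we have $(I-P)C=(I-P)N^T\cdot NC$, and (ii) follows. $\square$

#### 2.1.2 Balancing The Filters

Fix small parameters $\theta,\eta\in(0,1)$. For a filter $D$ and a subspace $\mathcal U$ with orthonormal basis $U$, let
$$\Pi(D,\mathcal U)=\sqrt D\,U\,(U^TDU+\eta I)^{-1}U^T\sqrt D .$$
This is a regularized projector onto $\sqrt D\,\mathcal U$. It does not depend on the basis, and it satisfies $0\preceq\Pi\preceq I$ and $\mathrm{tr}\,\Pi\le\dim\mathcal U$. With $X=U^TDU$,
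$$U^T\sqrt D\,(I-\Pi)\sqrt D\,U=X-X(X+\eta I)^{-1}X=\eta X(X+\eta I)^{-1}\preceq\eta I .$$

Given filters and a tree subspace $\mathcal Q$, put $\Pi_t=\Pi(D_t,L_t\mathcal Q_t)$. Let $J$ be the block diagonal matrix with blocks $\sqrt{I-\Pi_t}$, each acting on $\mathbb R^m$. The last display and Lemma 5(iii) give $\|\sqrt{I-\Pi_t}\,N_tz\|^2\le\eta\|z\|^2$ for $z\in\mathcal Q$. Summing over $t$ gives $\|JNQ\|\le\sqrt{\tau\eta}$. Since also $\|JN\|\le1$, splitting $C=(I-Q)C+QC$ yields
$$|||JNC|||\le|||(I-Q)C|||+\sqrt{\tau\eta}\;|||C|||.\tag{4}$$

So $NC$ bounds the error of $\mathcal S$ from above, while $JNC$ bounds the error of $\mathcal Q$ from below. It remains to choose filters for which the $\Pi_t$ are small on average.

**Lemma 6.** *Let $\mathcal U$ be a random subspace with $\mathbb E\dim\mathcal U\le k$, where $k>0$. After at most $1+8k\ln(2/\eta)/(\alpha\theta^2)$ iterations, Algorithm 3 returns a filter $D$ with*
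$$\mathrm{rank}(I-D)<k/\alpha,\qquad\mathbb E\,\Pi(D,\mathcal U)\preceq\alpha'I,\qquad\text{where }\alpha'=(1+\theta)^3\alpha .$$

#### 2.1.3 The Algorithm

Algorithm 1 first builds a random tree subspace that is good in mean square for every unit combination of the columns of $C$, and then takes its median. The loop is the matrix multiplicative weights method [2], with step sizes in the style of [9]. The modules share the parameters of Algorithm 1, and we assume $C\neq0$.

---

**Algorithm 1. TreeSpectralApprox**$(C,(k_t),\alpha,\epsilon,\delta)$

**Input:** $C\in\mathbb R^{m\times n}$, rank bounds $k_t$, and $\alpha,\epsilon,\delta\in(0,1)$.
**Output:** $Z$ as in Theorem 1(a).

1. Set $\theta=\epsilon(1-\alpha)/12$, $\ \eta=\delta^2(1-\alpha)/(6\tau)$, and $A=0\in\mathbb R^{n\times n}$.
2. For $j=1,2,\dots$, until $\|A\|\ge\ln(2n)/\theta$: $\qquad O(n\ln(2n)/\theta^2)$ rounds
   - Set $W=e^A/\mathrm{tr}\,e^A$, $\ \mathcal Q^j=\mathbf{Sweep}(C\sqrt W)$, and $H_j=C^T(I-Q^j)C$.
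   - If $H_j=0$, set $\mathcal S=\mathcal Q^j$ and go to step 4.
   - Set $w_j=\theta/\|H_j\|$ and add $w_jH_j$ to $A$.
3. Set $\mathcal S=\mathbf{Median}(\mathcal Q)$, where $\mathcal Q=\mathcal Q^j$ with probability proportional to $w_j$.
4. Return $Z$ from Lemma 2, with $\mathcal B=\mathcal S$, $k=k_o$ and $\beta=\max\{\sigma_{k_o+1}(C),\|(I-P)C\|\}+\delta\|C\|/2$.

---

**Algorithm 2. Median**$(\mathcal Q)$

**Input:** a random tree subspace. **Output:** a tree subspace.

1. For each node $t$ in order, set $D_t=\mathbf{Balance}(L_t\mathcal Q_t)$. $\qquad\tau$ calls
2. Return the tree subspace of Lemma 5(i).

---

**Algorithm 3. Balance**$(\mathcal U)$

**Input:** a random subspace with orthonormal basis $U$. **Output:** a filter.

1. Set $D=I$ and $a=(1+\theta)^2\alpha$.
2. Compute $M(D)=\mathbb E\big[U(U^TDU+\eta I)^{-1}U^T\big]$ and $D_+=\mathrm{clip}(M(D),a)$.
3. If $(1+\theta)^{-1}D_+\preceq D\preceq(1+\theta)D_+$, return $D_+$. Otherwise set $D=D_+$ and go to step 2.

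---

**Algorithm 4. Sweep**$(Y)$

**Input:** $Y\in\mathbb R^{m\times n}$. **Output:** a tree subspace.

1. For each node $t$ in order, set $M=(G_tY)_{(t)}(G_tY)_{(t)}^T$ and $D_t=\mathrm{clip}\big(M,\lambda_{\rho(k_t)+1}(M)\big)$. $\qquad\tau$ SVDs
2. Return the tree subspace of Lemma 5(i).

---

The matrices $L_t$ and $G_t$ involve only earlier filters, so these procedures are well defined. **Median** and **Balance** use only the distribution of their input, and their outputs are not random. The auxiliary module **Sweep** applies at each node the shrinkage step of Frequent Directions [10]. A different soft thresholding of tree tensors is studied in [3].

## 3 Proofs

### 3.1 Lemma 6

The iteration shrinks the metric in any direction that receives more than a share $a$ of the random subspace. At a fixed point, every direction that has been shrunk receives exactly the share $a$. The shares total at most $k$, so there are at most $k/a$ such directions. A potential function shows that an approximate fixed point is reached quickly.

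*Proof.* All iterates satisfy $0\prec D\preceq I$. On such matrices define
$$f(D)=\mathbb E\ln\det(U^TDU+\eta I)-a\ln\det D .$$
Then $f(I)\le k\ln2$ and $f(D)\ge k\ln\eta$.

Consider one iteration. Write $M=M(D)=\sum_i\mu_iu_iu_i^T$ and $\Lambda=\sum_i\max\{a-\mu_i,0\}\,u_iu_i^T\succeq0$. By the definition of clip,
$$M=aD_+^{-1}-\Lambda,\qquad\Lambda D_+=\Lambda .$$
The first term of $f$ is concave, with gradient $M$ at $D$. Let $\lambda_i$ be the eigenvalues of $D_+^{-1}D$. Then
$$
\begin{aligned}
f(D)-f(D_+)&\ge\mathrm{tr}\,M(D-D_+)-a\sum_i\ln\lambda_i\\
&=a\sum_i(\lambda_i-1-\ln\lambda_i)+\mathrm{tr}\,\Lambda(I-D)\\
&\ge a\sum_i(\lambda_i-1-\ln\lambda_i).
\end{aligned}
$$
Each summand is nonnegative. If the stopping test fails, some $\lambda_i$ lies outside $[(1+\theta)^{-1},1+\theta]$, and its summand is at least $\theta^2/8$. Since $f$ can fall by at most $k\ln(2/\eta)$ in total, and $a\ge\alpha$, the bound on the number of iterations follows.

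Now suppose the test succeeds. We have $\mathrm{tr}\,MD=\mathbb E\,\mathrm{tr}\,\Pi(D,\mathcal U)\le k$. Therefore
$$a\cdot\mathrm{rank}(I-D_+)\le\mathrm{tr}\,MD_+\le(1+\theta)\,\mathrm{tr}\,MD\le(1+\theta)k,$$
and so $\mathrm{rank}(I-D_+)<k/\alpha$. Also $U^TD_+U+\eta I\succeq(1+\theta)^{-1}(U^TDU+\eta I)$, which gives
$$M(D_+)\preceq(1+\theta)M\preceq(1+\theta)aD_+^{-1}.$$
Multiplying on both sides by $\sqrt{D_+}$ gives $\mathbb E\,\Pi(D_+,\mathcal U)\preceq\alpha'I$. $\square$

### 3.2 Proof of Theorem 3

Run **Median** on $\mathcal Q$. Since $\dim L_t\mathcal Q_t\le\dim\mathcal Q_t$, Lemmas 5 and 6 give $\dim\mathcal S_t<k_t/\alpha$ and $\mathbb E\,\Pi_t\preceq\alpha'I$ for all $t$. The matrix $N$ is fixed, while $J$ is random. Let $\Omega$ have probability $q>\alpha'$. As $\Pi_t\succeq0$,
$$\mathbb E[1_\Omega(I-\Pi_t)]\succeq qI-\mathbb E\,\Pi_t\succeq(q-\alpha')I .$$
Because $J$ is block diagonal, the same bound holds for all nodes together:
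$$H:=\mathbb E[1_\Omega J^2]\succeq(q-\alpha')I.\tag{5}$$

#### 3.2.1 Proving (2) and (3)

For a vector $x$, Lemma 5(ii) and (5) give
$$(q-\alpha')\|(I-P)x\|^2\le(Nx)^TH(Nx)=\mathbb E\big[1_\Omega\|JNx\|^2\big].$$
By (4) and Minkowski's inequality,
$$\sqrt{q-\alpha'}\;\|(I-P)x\|\le\Big(\mathbb E\big[1_\Omega\|(I-Q)x\|^2\big]\Big)^{1/2}+\sqrt{\tau\eta}\,\|x\|.\tag{6}$$

For a matrix $C$, write $NC=H^{-1}\,\mathbb E[1_\Omega J^2NC]$. We have $\|H^{-1}\|\le1/(q-\alpha')$ and $\|J\|\le1$. Lemma 5(ii), the triangle inequality and (4) then give
$$(q-\alpha')\,|||(I-P)C|||\le\mathbb E\big[1_\Omega|||JNC|||\big]\le\mathbb E\big[1_\Omega|||(I-Q)C|||\big]+\sqrt{\tau\eta}\;|||C|||.\tag{7}$$

Let $\theta$ and $\eta$ tend to $0$. The outputs lie in the compact set of tree subspaces with ranks at most $\lceil k_t/\alpha\rceil-1$, so a subsequence converges to some $\mathcal S$. This subsequence does not depend on $\Omega$, $x$, $C$ or the norm. For each fixed choice of these with $q>\alpha$, inequalities (6) and (7) eventually apply, and their limits are (2) and (3). $\square$

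#### 3.2.2 Proving that $q-\alpha$ is sharp

Write $\alpha=k/(r+1)$ with integers $1\le k\le r$. Take the star with all $m_j=r+1$. Choose a uniformly random $k$-subset of the standard basis of $\mathbb R^{r+1}$. Let every leaf space of $\mathcal Q$ be its span, and let $\mathcal Q$ be the product of the leaf spaces. The distance from $x_i=e_i^{\otimes d}$ to $\mathcal Q$ is $0$ with probability $\alpha$, and $1$ otherwise.

Let $\mathcal S$ be any tree subspace whose leaf ranks are below $k/\alpha=r+1$. Let $b_{ij}$ be the squared distance from $e_i$ to its $j$-th leaf space. Then $\sum_ib_{ij}\ge1$ for each $j$, so some $i$ has $\sum_jb_{ij}\ge d/(r+1)$. For this $i$,
$$\|Px_i\|^2\le\prod_j(1-b_{ij})\le e^{-d/(r+1)} .$$
Using an independent coin if needed, choose an event $\Omega$ of probability $q$ that contains $\{x_i\in\mathcal Q\}$. Evaluated at $x_i$, the right sides of (2) and (3) both equal $q-\alpha$, whereas $\|(I-P)x_i\|\to1$ as $d\to\infty$. This completes the proof of Theorem 3. $\square$

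### 3.3 Proof of Corollary 4

Suppose first that $K$ is finite. To each tree subspace with ranks at most $k_t$, assign the vector in $\{0,1\}^K$ that marks the points within distance $\beta$. The minimax theorem, applied to the convex hull of these vectors, gives a random $\mathcal Q$ that is within $\beta$ of each $x\in K$ with some probability $q_x\ge q$. Apply (2) to this event. We obtain
$$\|(I-P)x\|^2\le\frac{q_x}{q_x-\alpha}\,\beta^2\le\frac q{q-\alpha}\,\beta^2 .$$

For the second statement, use the compact set of vectors of squared distances. The minimax theorem gives a random $\mathcal Q$ with $\mathbb E\|(I-Q)x\|^2\le\beta^2$ for all $x\in K$, and we apply (2) with $q=1$.

For infinite $K$, each point imposes a closed condition on a compact set of tree subspaces. Any finitely many of these conditions can be met together, so all of them can. $\square$

### 3.4 Proof of Theorem 1

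Let $\theta,\eta$ be as in step 1 of Algorithm 1. In each case it suffices to find a tree subspace that obeys the stated rank bounds below the root and satisfies
$$\|(I-P)C\|\le(1+\epsilon)\gamma\,\mathrm{OPT}+\delta\|C\|/2.\tag{8}$$
Indeed, $\sigma_{k_o+1}(C)\le\mathrm{OPT}$, so step 4 then gives the required $Z$, and we replace $\mathcal S_o$ by the range of $Z$.

#### 3.4.1 Proving (8) on every tree

We need the following estimate for a single round of the loop. Its proof is given at the end of this subsection.

**Lemma 7.** *The output of **Sweep**$(Y)$ has ranks at most $\rho(k_t)$. Its projector satisfies $(1-\alpha)\|(I-P)Y\|_F^2\le\|Y-Z\|_F^2$ whenever the columns of $Z$ lie in a tree subspace with ranks at most $k_t$.*

If some $H_j=0$, then (8) is immediate, so assume otherwise. Each round increases $\mathrm{tr}\,A$ by at least $\theta$. The loop therefore ends within $\lceil n\ln(2n)/\theta^2\rceil$ rounds.

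Let $Z_*$ attain (1). Apply Lemma 7 with $Z=Z_*\sqrt W$. Since $\mathrm{tr}\,W=1$, in round $j$ we have
$$\mathrm{tr}\,WH_j=\|(I-Q^j)C\sqrt W\|_F^2\le\frac{\|(C-Z_*)\sqrt W\|_F^2}{1-\alpha}\le\frac{\mathrm{OPT}^2}{1-\alpha}.$$
The Golden–Thompson inequality $\mathrm{tr}\,e^{X+Y}\le\mathrm{tr}\,e^Xe^Y$, together with $e^x\le1+(1+\theta)x$ on $[0,\theta]$, shows that round $j$ increases $\ln\mathrm{tr}\,e^A$ by at most $(1+\theta)w_j\,\mathrm{tr}\,WH_j$. With $w=\sum_jw_j$, the final $A$ thus satisfies
$$\|A\|\le\ln n+(1+\theta)\,w\,\frac{\mathrm{OPT}^2}{1-\alpha}.$$
The stopping rule gives $\ln n\le\theta\|A\|$. Hence the random subspace of step 3 obeys
$$\big\|\mathbb E\,C^T(I-Q)C\big\|=\frac{\|A\|}w\le\frac{1+\theta}{1-\theta}\cdot\frac{\mathrm{OPT}^2}{1-\alpha}\le\frac{\mathrm{OPT}^2}{(1-\epsilon/6)(1-\alpha)} .$$

The output of **Median** has ranks at most $\rho(\rho(k_t))$. Since $\alpha'\le\alpha+4\theta$, we have $1-\alpha'\ge(1-\alpha)(1-\epsilon/3)$. Apply (6) with $q=1$ and $x=Cy$, for every unit vector $y$. This gives
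$$\|(I-P)C\|\le\frac{\mathrm{OPT}}{(1-\alpha)\sqrt{(1-\epsilon/6)(1-\epsilon/3)}}+\sqrt{\frac{3\tau\eta}{2(1-\alpha)}}\;\|C\| .$$
The first term is at most $(1+\epsilon)\mathrm{OPT}/(1-\alpha)$, and the second equals $\delta\|C\|/2$. $\square$

*Proof of Lemma 7.* Fix $t$, and let $r=\rho(k_t)$ and $a=\lambda_{r+1}(M)$. Then $\mathrm{rank}(I-D_t)\le r$. The squared singular values of $(N_tY)_{(t)}$ are $\min\{\lambda_i(M),a\}$. The first $r+1$ of them are equal, so the first $k_t$ make up at most a fraction $k_t/(r+1)\le\alpha$ of their sum. By Lemma 5(iii), $(N_tZ)_{(t)}$ has rank at most $k_t$. Therefore
$$\|N_t(Y-Z)\|_F^2\ge(1-\alpha)\|N_tY\|_F^2 .$$
Sum over $t$ and use both parts of Lemma 5(ii). $\square$

#### 3.4.2 Proving (8) for trains

Index the node $\{1,\dots,j\}$ by $j$. We seek $\mathcal S_j\subseteq\mathcal S_{j-1}\otimes\mathbb R^{m_j}$, starting from $\mathcal S_0=\mathbb R$. Write $C=B_d\Gamma$, where $B_0=1$, $B_j=(B_{j-1}\otimes I)T_j$, and each $T_j$ has orthonormal columns. If $C$ is given explicitly, take $T_j=I$. Consider the semidefinite program
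$$\min\ \|\Gamma^TX_d\Gamma\|\quad\text{subject to}\quad T_j^T(X_{j-1}\otimes I)T_j\preceq X_j\preceq I,\quad\mathrm{tr}(I-X_j)\le k_j\quad(1\le j\le d),$$
with $X_0=0$. If $Q_j$ are the projectors of an optimal solution of (1), then $X_j=B_j^T(I-Q_j)B_j$ is feasible and has value $\mathrm{OPT}^2$.

Let $b$ bound the orders of the $X_j$. The point $X_j=\big(1-\frac{d+1-j}{2b(d+1)}\big)I$ satisfies every constraint with inverse polynomial slack. An interior point method [16] therefore finds, in polynomial time, a feasible point with $X_1,\dots,X_d\succ0$ and value at most $\mathrm{OPT}^2+(1-\alpha)\delta^2\|C\|^2/16$.

Choose numbers $(1-\alpha)^{-1/2}=\beta_0<\beta_1<\dots<\beta_d=(1+\epsilon)\beta_0$. We construct $\mathcal S_j$, with projector $P_j$, so that
$$B_j^T(I-P_j)B_j\preceq\beta_j^2X_j.\tag{9}$$
For $j=0$ both sides vanish. Given $\mathcal S_{j-1}$, set $Y=B_jX_j^{-1/2}$, $\ \mathcal B=\mathcal S_{j-1}\otimes\mathbb R^{m_j}$ and $r=\rho(k_j)$. By (9) for $j-1$ and the first constraint,
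$$Y_{\mathcal N}^TY_{\mathcal N}\preceq\beta_{j-1}^2\,X_j^{-1/2}\,T_j^T(X_{j-1}\otimes I)T_j\,X_j^{-1/2}\preceq\beta_{j-1}^2I .$$
The other constraints give $\lambda_{r+1}(I-X_j)\le k_j/(r+1)\le\alpha$, and so $\sigma_{r+1}(Y)\le\beta_0$.

Both quantities in Lemma 2 are thus below $\beta_j$, and only their maximum matters. The lemma gives a matrix of rank at most $r$, with columns in $\mathcal B$, within $\beta_j$ of $Y$. Let $\mathcal S_j$ be its range. Then $\|(I-P_j)Y\|\le\beta_j$, which is (9).

Finally, $\|(I-P_d)C\|^2\le\beta_d^2\,\|\Gamma^TX_d\Gamma\|$, which implies (8). $\square$

#### 3.4.3 Proving (8) for the Tucker format

Here $L_i=I$ at every leaf, so the filters can be balanced against an optimal subspace without knowing it. We use a multiplicative update followed by a cap, as is done in a different geometry for online PCA [21].

Keep $D_o=0$, and start with $D_i=I$ at each leaf. Repeat the following for $\lceil\theta^{-2}\ln(2/\eta)\sum_im_i\rceil$ rounds.

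1. If $NC=0$, stop and return the current subspace, which has zero error. Otherwise take a unit vector $y$ with $\|NCy\|=\|NC\|$, and put $x=Cy$.
2. For every leaf, set $W_i=(N_ix)_{(i)}(N_ix)_{(i)}^T/\|Nx\|^2$ and $D_i'=\sqrt{D_i}\,(I-\theta W_i)\sqrt{D_i}$.
3. Let $r_i=\rho(k_i)$, and let $\nu_i$ be the $(r_i+1)$-th smallest eigenvalue of $D_i'$, or $1$ if $m_i\le r_i$. Obtain the new $D_i$ from $D_i'$ by replacing each eigenvalue $\mu$ with $\min\{1,\mu/\nu_i\}$.

Throughout, $0\prec D_i\preceq I$, $\ \mathrm{rank}(I-D_i)\le r_i$ and $\sum_i\mathrm{tr}\,W_i=1$. We return the subspace of Lemma 5 for the round in which $\|NC\|$ is least.

Let $\mathcal Q$ be optimal for (1), with orthonormal leaf bases $U_i$, and let
$$f_i(D)=\ln\det(U_i^TDU_i+\eta I)-\alpha\ln\det D .$$
By concavity of $\ln\det$, and since $-\ln(1-u)\le(1+\theta)u$ on $[0,\theta]$,
$$f_i(D_i')-f_i(D_i)\le-\theta\,\mathrm{tr}\,\Pi_iW_i+\alpha\theta(1+\theta)\,\mathrm{tr}\,W_i .$$
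Step 3 does not increase $f_i$. The new matrix is at most $D_i'/\nu_i$, so the first term of $f_i$ rises by at most $k_i\ln(1/\nu_i)$. Its determinant is at least $\nu_i^{-(r_i+1)}\det D_i'$, so the second term falls by at least $\alpha(r_i+1)\ln(1/\nu_i)\ge k_i\ln(1/\nu_i)$.

As in Section 3.1, the net decrease of $\sum_if_i$ over all rounds is at most $\ln(2/\eta)\sum_im_i$. In some round the decrease is therefore at most $\theta^2$. In that round $\sum_i\mathrm{tr}\,\Pi_iW_i\le\alpha+2\theta$, and hence
$$\|JNx\|^2=\Big(1-\sum_i\mathrm{tr}\,\Pi_iW_i\Big)\|Nx\|^2\ge(1-\alpha-2\theta)\,\|NC\|^2 .$$
By (4), $\|JNx\|\le\mathrm{OPT}+\sqrt{\tau\eta}\,\|C\|$. Since $1-\alpha-2\theta=(1-\alpha)(1-\epsilon/6)$, Lemma 5(ii) gives (8). $\square$

#### 3.4.4 Proving the running time

All iteration counts above are polynomial, which settles the case of an explicit $C$.

Suppose the tree is binary and $C$ is in tree format with ranks at most $b$. In both **Sweep** and **Median**, the range of $F_t$ lies in the range of the matrix being clipped. At a node with children $s,s'$, it therefore lies in
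$$\mathrm{range}(L_t)\subseteq\mathrm{range}(F_s)\otimes\mathrm{range}(F_{s'}).$$
We store $F_t$ in orthonormal coordinates of this product space. The recursion $R_t=F_t(R_s\otimes R_{s'})$ then presents the output in tree format.

In these coordinates, $G_tY$ is in tree format with ranks at most $b$, each processed subtree having been contracted to a leaf. So **Sweep** takes polynomial time, and its filters have $\mathrm{rank}(F_t)\le b$.

In **Median**, let $B_t$ be a basis of $\mathcal Q^j_t$. We compute $L_tB_t=(R_sB_s\otimes R_{s'}B_{s'})T_t$ recursively. Lemma 6 applies with $k=b$, so $\mathrm{rank}(F_t)<b/\alpha$, and each call of **Balance** takes polynomial time.

The matrices $H_j$, and all applications of Lemma 2, need only orthonormal bases and inner products in tree format. The program of Section 3.4.2 has variables of order at most $b$. This completes the proof of Theorem 1. $\square$

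## 4 Discussion

For one prescribed subspace and one rank bound, spectral errors combine by a maximum [6, 18]. We have shown that, after a constant increase in the ranks, errors also fail to accumulate over an entire tensor network. The underlying reason is Theorem 3: a random tree subspace has only a constant advantage over a fixed one, simultaneously for all matrices and all unitarily invariant norms.

The increase in the ranks can be avoided at a price in the ratio. If every rank bound that is imposed is at most $k$, the choice $\alpha=k/(k+1)$ gives $\rho(k_t)=k_t$. Theorem 1 then returns a feasible point of (1), with $\gamma=k+1$ on every tree and $\gamma=\sqrt{k+1}$ in the train and Tucker formats.

The constant in Theorem 3 is sharp, but we have proved no computational lower bound for (1). On general trees, Algorithm 1 pays for $\alpha$ twice, once to build the random subspace and once to take its median. We expect that once is enough.

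**Conjecture 1.** *The guarantee of Theorem 1(b) can be achieved in polynomial time on every tree.*

We also do not know whether Theorem 1 has an analogue for the nuclear norm, although Theorem 3 covers that norm.

Finally, our running times count exact operations, and we have not analyzed rounding errors. The additive term in Theorem 1 can be absorbed into the ratio. The computable number $\ell=\max_t\sigma_{k_t+1}(C_{(t)})/\sqrt n$ is at most $\|C-Z_*\|_F/\sqrt n\le\mathrm{OPT}$. If $\ell=0$, then $C$ itself is feasible. Otherwise, the choice $\delta=\epsilon\ell/\|C\|$ gives error at most $(1+2\epsilon)\gamma\,\mathrm{OPT}$, in time that depends polynomially on $\log(\|C\|/\ell)$.
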